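\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\begin{flushleft}
{\Large\bfseries Which connectivities guarantee inhibitory control in a Neural Mass Model? Exact criteria for any number of areas}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

In inhibitory control, stimulating a Control area lowers the activity of a Target area. Vallet et al.\ asked how areas must be connected to produce this effect in the excitatory--inhibitory dynamic mean field model, and answered for two areas. We consider arbitrary networks, with the same local parameters.

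We characterize the connectivities for which the Target sensitivity is negative at every stable stationary state, whatever the connection strengths and basal currents. Areas are allowed to be unstable in isolation. The condition is that every walk from Control to Target crosses an odd number of inhibitory projections, once the backward projections inside unbranched relays are discarded. It can be tested in polynomial time. The same criterion decides whether an entry of the inverse has a prescribed sign for all stable matrices with given off-diagonal signs and arbitrary diagonal.

We give two further exact criteria, for excitatory rates up to 200~Hz. One concerns the whole time course of the response to finite stimuli. The other concerns the whole activation map, at any prescribed resting state whose areas are stable in isolation. Both use a change of variables that makes each area a monotone system. On reciprocal networks with at least three areas that stay connected when any one area is removed, all three criteria require two mutually inhibiting camps. Finally, in the usual model, where projections reach only excitatory pools, stimulating an excitatory pool cannot deactivate any area, even transiently, while rates stay below 200~Hz.

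\tableofcontents

\section{Introduction}

\subsection{Motivation}

When a subject suppresses a memory or an action, activity rises in prefrontal areas and falls in the areas being controlled \cite{Mary,Apsvalka}. Long-range cortical fibres are excitatory, so a biophysical model has to obtain this fall through local inhibitory neurons.

Vallet et al.\ \cite{Vallet} let each long-range projection reach either the excitatory or the inhibitory pool of its destination. For one Control and one Target area, they found that two of the four connectivities give inhibitory control. In the first, I-I, the areas inhibit each other. In the second, E-I, Control inhibits Target and Target excites Control, and the control appeared more gradual. Networks with several Control areas, several Target areas and relays were left for later work.

In a network, the sign of a sensitivity usually depends on the strengths of many competing loops, and these strengths are poorly known. A modeller therefore needs to know which connectivities \emph{guarantee} inhibitory control. Only stable states should count, since the others are not observed. This restriction is the main difficulty. A network can stabilize an unstable part of itself, and doing so may or may not reverse the response of the Target. We determine exactly when it can.

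\subsection{The model}

\subsubsection{Modeling background}

The model descends from the reduction of Wong and Wang \cite{Wong}. Deco et al.\ \cite{Deco} gave each area an excitatory and an inhibitory pool, with a resting excitatory rate near 3~Hz. Naskar et al.\ \cite{Naskar} related the kinetics to transmitter concentrations. We use this last version, with the connectivity and the parameter values of \cite{Vallet}.

\subsubsection{Formal expression of the model}

Each of the $N$ areas has gating variables $sn_i,sg_i\in[0,1]$, with
\begin{equation}\label{model}
\begin{aligned}
\dot{sn}_i&=-\beta_E\,sn_i+\gamma_E(1-sn_i)\,rn_i, & rn_i&=h_E(xn_i),\\
\dot{sg}_i&=-\beta_I\,sg_i+\gamma_I(1-sg_i)\,rg_i, & rg_i&=h_I(xg_i).
\end{aligned}
\end{equation}
The input currents, in nA, are
\begin{equation}\label{currents}
\begin{aligned}
xn_i&=B_{E_i}+w\,sn_i-J_i\,sg_i+\sum_{j\ne i}\kappa^E_{ij}\,sn_j,\\
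xg_i&=B_{I_i}+c\,sn_i-sg_i+\sum_{j\ne i}\kappa^I_{ij}\,sn_j.
\end{aligned}
\end{equation}
The functions $h_E,h_I$ and the constants are listed in Appendix~2. Throughout, the local inhibition $J_i$ lies in the tabulated range $[0.25,3]$. In the notation of \cite{Vallet}, $\kappa^E_{ij}=k_{E_{ij}}\kappa_{ij}$ and $\kappa^I_{ij}=(1-k_{E_{ij}})\kappa_{ij}$.

\subsubsection{Connectivity as a signed graph}

The \emph{connectivity} $\Gamma$ has a positive arc $j\to i$ when $\kappa^E_{ij}>0$, and a negative arc $j\to i$ when $\kappa^I_{ij}>0$. Both are present when $0<k_{E_{ij}}<1$. A \emph{realization} of $\Gamma$ is a choice of positive strengths for its arcs, of the $J_i$, and of real basal currents $B_{E_i},B_{I_i}$.

A \emph{walk} follows arcs and may revisit areas, whereas a \emph{path} may not. The sign of a walk, path or cycle is the product of the signs of its arcs. A set of areas has \emph{two camps} if there are signs $\sigma_i=\pm1$ such that every arc $j\to i$ within the set has sign $\sigma_i\sigma_j$. Projections are then excitatory inside each camp and inhibitory between camps. One camp may be empty. This is Harary's notion of balance \cite{Harary}.

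\subsection{Analysis of connectivity effect based on signs}

\subsubsection{Control-Target mode}

Fix a Control area $C$ and a Target area $T\neq C$ that can be reached from it. A stationary state is \emph{stable} if its Jacobian is Hurwitz, that is, has all its eigenvalues in the open left half-plane. At such a state we consider the sensitivities
\[
\mathcal S_i=\frac{\delta sn_i^*}{\delta B_{E_C}} .
\]
The \emph{core} is the set of areas lying on some walk from $C$ to $T$. When several Control areas are stimulated with arbitrary nonnegative amplitudes, their sensitivities add. A guarantee for sets of Control and Target areas then amounts to a guarantee for each pair.

\subsubsection{Earlier criteria}

Without a stability assumption, it is known when the signs of a matrix with negative diagonal fix the sign of a cofactor \cite{Brualdi}. Bassett, Maybee and Quirk \cite{BMQ} studied the further information given by stability. They showed its strength in the balanced case, called the Morishima case in economics. Reversed responses caused by a stabilized unstable population are familiar in neuroscience \cite{Tsodyks}. The related mechanisms by which a sensitivity vanishes were identified for three nodes by Ma et al.\ \cite{Ma}, and for general unsigned graphs by Wang et al.\ \cite{WHAG}.

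The closest recent result is that of Yu and Sontag \cite{YuSontag}, for Jacobians with nonpositive diagonal. They prove that a change of sign along a stable branch requires either two input--output paths of opposite signs, or a negative cycle together with a positive cycle disjoint from such a path. This is a necessary condition. We obtain conditions that are necessary and sufficient under stability: for one output and an arbitrary diagonal (Theorem~\ref{T1}), and for all outputs when every area is stable in isolation (Theorem~\ref{T3}).

For time courses, the consequences of balance are those of monotone systems \cite{Hirsch,AngeliSontag}. The usual sign test fails for \eqref{model}, because each area contains a negative loop between its pools. Wang and Sontag \cite{WangSontag} showed that generic convergence survives such loops when they are sufficiently fast. Here we remove the loop exactly, at the published time constants. Selective inhibition has also been characterized in linear-threshold networks, through conditions on the numerical weights \cite{Nozari}.

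\section{Building the criteria level by level}

As in \cite{Vallet}, we go from components to the whole system. The proofs are in Appendix~1.

\subsection{At the area level}

At any state, put
\[
p_i=\gamma_E(1-sn_i)h_E'(xn_i),\qquad q_i=\gamma_I(1-sg_i)h_I'(xg_i),
\]
\[
\mu_i=\beta_E+\gamma_E\,rn_i-wp_i,\qquad \nu_i=\beta_I+\gamma_I\,rg_i+q_i .
\]
The linearized equations are
\begin{equation}\label{lin}
\begin{aligned}
\delta\dot{sn}_i&=-\mu_i\,\delta sn_i-p_iJ_i\,\delta sg_i+p_i\eta_i^E, &\qquad \eta^E_i&=\delta B_{E_i}+\textstyle\sum_j\kappa^E_{ij}\delta sn_j,\\
\delta\dot{sg}_i&=cq_i\,\delta sn_i-\nu_i\,\delta sg_i+q_i\eta_i^I, & \eta^I_i&=\textstyle\sum_j\kappa^I_{ij}\delta sn_j .
\end{aligned}
\end{equation}
We use them in two ways.

First, at a stationary state we eliminate the inhibitory pools, with Laplace variable $\lambda$. This gives $M(\lambda)\,\delta sn=\delta B_E$, where
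\begin{equation}\label{M}
M(\lambda)=\diag(f_i(\lambda))-\kappa^E+\diag(\theta_i(\lambda))\,\kappa^I,\qquad
\theta_i=\frac{J_iq_i}{\lambda+\nu_i},\qquad f_i=\frac{\lambda+\mu_i}{p_i}+c\,\theta_i .
\end{equation}
Hence $\mathcal S_i=(M(0)^{-1})_{iC}$. The characteristic polynomial of the Jacobian is $\det M(\lambda)\prod_ip_i(\lambda+\nu_i)$, so
\begin{equation}\label{detpos}
\det M(\lambda)>0\quad\text{for all }\lambda\ge0\text{ at a stable state.}
\end{equation}
Since $\mu_i+\nu_i>0$, area $i$ is \emph{stable in isolation}, with its long-range inputs held fixed, exactly when $f_i(0)>0$. In that case $f_i(\lambda)>0$ for all $\lambda\geq0$.

Second, we replace $sg_i$ by the local current into the inhibitory pool, $\xi_i=c\,sn_i-sg_i$. Equation \eqref{lin} becomes
\begin{equation}\label{hidden}
\boxed{\begin{aligned}
\delta\dot{sn}_i&=-(\mu_i+cp_iJ_i)\,\delta sn_i+p_iJ_i\,\delta\xi_i+p_i\eta_i^E,\\
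\delta\dot\xi_i&=c\Delta_i\,\delta sn_i+(cp_iJ_i-\nu_i)\,\delta\xi_i+cp_i\eta_i^E-q_i\eta_i^I,
\end{aligned}}
\end{equation}
where, by the values in Appendix~2,
\begin{equation}\label{margin}
\Delta_i=\beta_I-\beta_E+\gamma_I\,rg_i-\gamma_E\,rn_i+p_i(w-cJ_i)\ \ge\ 130.5-0.576\,rn_i .
\end{equation}
Thus $\Delta_i>0$ at every state, stationary or not, with $rn_i\le225$~Hz. In these variables, the two components of an area reinforce each other. Input to the excitatory pool pushes both upwards, and input to the inhibitory pool pushes $\xi_i$ downwards.

\subsection{At the relay level}

Consider only the arcs inside the core. A \emph{relay} is a sequence $Q=(v_1,\dots,v_k)$ of distinct areas of the core such that:
\begin{itemize}
\item there is an arc $v_i\to v_{i+1}$ for each $i<k$, and no arc $v_i\to v_j$ with $j>i+1$;
\item every arc entering $Q$ ends at $v_1$, and every arc leaving $Q$ starts at $v_k$;
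\item if $C\in Q$ then $C=v_1$, and if $T\in Q$ then $T=v_k$.
\end{itemize}
Its \emph{return arcs} are the arcs $v_i\to v_j$ with $j<i$. Their number and signs are unrestricted. A single area is a relay without return arcs.

A signal crossing a relay visits all its areas in order. Its sensitivity from $v_1$ to $v_k$ therefore has a numerator that cannot vanish, and the rest of the network sees it as a single area.

\subsection{At the system level: Target sensitivity}

Our main result is that, within the core, relays are the only place where a negative feedback loop is harmless.

\begin{theorem}\label{T1}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\mathcal S_T\le0$ at every stable stationary state of every realization of $\Gamma$.
\item[(b)] $\mathcal S_T<0$ at every such state.
\item[(c)] Once the return arcs of all relays are removed, every walk from $C$ to $T$ is negative.
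\item[(d)] $(-A^{-1})_{TC}\le0$ for every Hurwitz matrix $A=D+W^+-W^-$. Here $D$ is any real diagonal matrix, and $W^\pm_{ij}$ is positive if $\Gamma$ has an arc $j\to i$ of sign $\pm$, and zero otherwise.
\end{enumerate}
Condition (c) can be tested in polynomial time. If it fails, then for any prescribed $J_i$ some realization has a stable state with all $rn_i=3$~Hz and $\mathcal S_T>0$.
\end{theorem}

Reversing the signs of all arcs at $T$ in (c) and (d) gives the corresponding criterion for a nonnegative entry of $-A^{-1}$.

\subsection{Responses to finite stimuli}

We now compare two runs from the same initial state. In one of them, a piecewise continuous stimulus $I_{stim}(t)\ge0$ is added to $B_{E_C}$.

\begin{theorem}\label{T2}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] For every realization, initial state and stimulus, the stimulated $sn_T(t)$ is at most the unstimulated one, as long as all excitatory rates in both runs have stayed at most $200$~Hz.
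\item[(b)] Every walk from $C$ to $T$ is negative.
\item[(c)] The core has two camps, with $C$ in one and $T$ in the other.
\end{enumerate}
\end{theorem}

\subsection{Activation map at a prescribed resting state}

The counterexamples of Theorem~\ref{T1} use the freedom in the basal currents to place areas near their threshold of instability. Our last criterion does not use this freedom.

Prescribe for each area its $J_i$ and its stationary currents $xn_i,xg_i$, for instance those of the 3~Hz resting state. The strengths remain free, and the basal currents serve only to keep this state stationary. Prescribe also a map $\sigma_i=\pm1$ of the areas that should go up and down, with $\sigma_C=1$.

Call an arc $u\to v$ \emph{discordant} if its sign is $-\sigma_u\sigma_v$. Let $L(u\to v)$ be the set of areas other than $v$ from which $u$ can be reached without visiting $v$. It includes $u$.

\begin{theorem}\label{T3}
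Suppose that every area can be reached from $C$, is stable in isolation at the prescribed state, and has $rn_i\le200$~Hz. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For all strengths that make the state stable, $\sigma_i\mathcal S_i\ge0$ for every $i$.
\item[(b)] For all such strengths, $\sigma_i\mathcal S_i>0$ for every $i$.
\item[(c)] For every discordant arc $e$, the set $L(e)$ contains neither $C$ nor a positive cycle.
\end{enumerate}
\end{theorem}

\section{Interpretation and discussion}

\subsection{Effect of adding areas to the Control-Target pair}

With two areas, $(C,T)$ is a relay and $T\to C$ is a return arc. Theorem~\ref{T1} then accepts both I-I and E-I, in agreement with \cite{Vallet}. Theorem~\ref{T2} accepts only I-I: under E-I, the Target can rebound above its unstimulated level.

Now add to the E-I pair a third area, in mutual excitation with $C$. The pair is no longer a relay. With the areas in the order Control, Target, third area, the matrix
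\[
M=\begin{pmatrix}1&-2&-2\\ 1&-1&0\\ -1&0&-1\end{pmatrix}
\]
has the signs of \eqref{M}. Its leading principal minors all equal $1$, and $(M^{-1})_{TC}=1$. By Section~\ref{tools} and Lemma~\ref{realize}, the model has a stable state at which stimulating Control raises Target, although the only path between them is inhibitory.

With two Control and two Target areas, E-I can fail at any resting state whose areas are stable in isolation. A path $C\to T'\to C'\to T$ crosses two inhibitory projections, and it dominates when the other arcs are weak.

\subsection{Reciprocal connectomes}

Tractography gives undirected tracts. Call $\Gamma$ \emph{reciprocal} if each arc $j\to i$ is accompanied by an arc $i\to j$, of either sign.

\begin{corollary}\label{C1}
Let $\Gamma$ be reciprocal and connected.
\begin{enumerate}
\item[(i)] Suppose that its tracts do not form a single unbranched line with ends $C$ and $T$. Then the conditions of Theorem~\ref{T1} hold exactly when the network has two camps separating $C$ from $T$.
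\item[(ii)] Suppose that $N\ge3$ and that removing any one area leaves the network connected. Then condition (c) of Theorem~\ref{T3} holds exactly when no arc is discordant.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The core is the whole network. An area of a relay with a neighbour outside the relay must be both its first and its last area. A relay with $k\ge2$ is therefore the whole network, which by reciprocity is a line from $C$ to $T$. This is excluded, so there are no return arcs. Apply the equivalence of (b) and (c) in Theorem~\ref{T2}.

(ii) Assume (c). A discordant arc $u\to v$ with $v\ne C$ would have $C\in L(u\to v)$, so there is none. If $u\to C$ were discordant, $L(u\to C)$ would consist of all areas but $C$. Any tract between two of these is a positive cycle, contradicting (c). The converse is immediate.
\end{proof}

On such connectomes, a guarantee for infinitesimal stationary responses thus implies a guarantee for finite stimuli at all times, within the 200~Hz bound. Of the two schemes found in \cite{Vallet}, only mutual inhibition provides it.

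\subsection{Consequences for whole-brain simulations}

\begin{corollary}\label{C2}
Suppose that the whole network has two camps $\sigma$. Consider states and trajectories whose excitatory rates are at most $200$~Hz.
\begin{enumerate}
\item[(i)] Nonnegative stimuli to excitatory pools of one camp never lower any $sn_i$ in that camp, and never raise any $sn_i$ in the other, relative to the unstimulated run.
\item[(ii)] Drive the linearization at a stable state by independent white noises on all the $sn_i$ and $sg_i$. Its stationary fluctuations satisfy $\sigma_i\sigma_j\operatorname{Cov}(\delta sn_i(t),\delta sn_j(t'))\ge0$ for all $i,j,t,t'$.
\item[(iii)] Suppose that $\Gamma$ is strongly connected and that inputs are constant. Then every nonconstant periodic orbit is unstable. Apart from a null set of initial states, every trajectory that keeps the rate bound approaches the set of stationary states.
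\end{enumerate}
\end{corollary}

The model of Naskar et al.\ has $\kappa^I=0$, hence a single camp. Within the rate bound, no connectome, global coupling or choice of the $J_i$ in $[0.25,3]$ lets such stimuli produce a deactivation. Nor can its linearized synaptic fluctuations be anticorrelated. With the kinetics of Deco et al.\ \cite{Deco}, the computation \eqref{margin} gives $\Delta_i\ge42.3-0.641\,rn_i$, which is positive up to 65~Hz.

\section{Conclusion and perspectives}

We have determined, for any number of areas, when connectivity alone guarantees inhibitory control.

\begin{center}
\begin{tabular}{ll}
\toprule
Guarantee & Arcs allowed to break the two-camp rule\\
\midrule
Time course of Target (rates $\le200$~Hz) & none within the core\\
Target sensitivity at all stable states & within the core, return arcs of relays\\
Activation map, under the hypotheses of Theorem~\ref{T3} & arcs $e$ with neither $C$ nor a positive cycle in $L(e)$\\
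\bottomrule
\end{tabular}
\end{center}

A connectivity that fails a criterion may still give inhibitory control for particular strengths. Our statements concern synaptic activity, and hemodynamic filtering can add its own undershoot. We have not classified the case of a single Target when all areas are required to be stable in isolation. There, Theorems~\ref{T1} and~\ref{T3} give sufficient conditions only.

\section{Appendix 1: Formal developments}

\subsection{Notation and standard tools}\label{tools}

A \emph{$\Gamma$-matrix} on a set $B$ of areas is a matrix $\diag(f)-W$. Here $f$ is any real vector, each arc inside $B$ has a nonnegative weight, and $W_{ij}$ is the sum of the signed weights of the arcs $j\to i$. For $\lambda\ge0$, $M(\lambda)$ is a $\Gamma$-matrix.

Write $\chi(U)$ for the principal minor on $U$, with $\chi(\emptyset)=1$. Write $\pi(P)$ for the product of the signed weights along $P$. The Leibniz formula gives
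\begin{equation}\label{expand}
\chi(B)=\sum_{\mathcal Z}\ \prod_{Z\in\mathcal Z}(-\pi(Z))\prod_{i\notin\bigcup\mathcal Z}f_i,
\qquad
\adj_{yx}=\sum_{P}\pi(P)\,\chi(B\setminus P).
\end{equation}
The first sum is over families of disjoint cycles in $B$, and the second over paths from $x$ to $y$ in $B$.

To \emph{flip} by signs $\sigma$ is to conjugate by $\diag(\sigma)$. This multiplies the sign of each arc $j\to i$ by $\sigma_i\sigma_j$. It preserves relays, principal minors and signs of cycles.

A matrix is \emph{nested} if its leading principal minors are positive for some ordering of its indices. This is an open condition, and the empty matrix is nested. We use the theorem of Fisher and Fuller \cite{FF,Ballantine}: \emph{if a real matrix $M$ is nested, there is a positive diagonal matrix $D$ such that all eigenvalues of $DM$ are positive.}

The following form of a standard fact on M-matrices will also be needed.

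\begin{lemma}\label{Zlemma}
Let $\widehat M(\lambda)$, $\lambda\ge0$, be a continuous family of invertible matrices. Suppose that the off-diagonal entries are nonpositive and bounded, and that the diagonal entries tend to $+\infty$. Then $\widehat M(0)^{-1}$ is nonnegative. Its entry $(i,j)$ is positive if $i=j$ or if nonzero entries of $\widehat M(0)$ form a path from $j$ to $i$.
\end{lemma}

\begin{proof}
By Perron--Frobenius, the least real part of the spectrum is itself an eigenvalue. It is continuous in $\lambda$, never zero, and positive for large $\lambda$. Hence $\widehat M(0)=a\Id-P$, where $P\ge0$ has spectral radius less than $a$. Expand the inverse in powers of $P$.
\end{proof}

\subsection{Realizing a matrix at the 3 Hz resting rate}

\begin{lemma}\label{realize}
Fix the $J_i$ and a Hurwitz matrix $A=D+W^+-W^-$ as in Theorem~\ref{T1}(d). There is a positive diagonal matrix $H$ and, for each small $\varepsilon>0$, a realization with a stable state at which all $rn_i=3$~Hz, such that
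\[
\varepsilon^{-1}M(\varepsilon\zeta)\longrightarrow H(\zeta\Id-A)\qquad(\varepsilon\to0),
\]
locally uniformly in $\zeta\in\mathbb C$.
\end{lemma}

\begin{proof}
The rate 3~Hz fixes $xn_i$, $sn_i$, $p_i$ and $\mu_i$. The current $xg_i$ is free and fixes $sg_i$. For any strengths, \eqref{currents} then gives basal currents that make this state stationary.

The number $f_i(0)$ is an analytic function of $xg_i$, and it takes both signs (Appendix~2). Choose a zero at which it changes sign. At that point
\[
f_i(\lambda)=\frac{\lambda(\lambda+\mu_i+\nu_i)}{p_i(\lambda+\nu_i)},\qquad H_i:=f_i'(0)>0 .
\]
Choose $xg_i$ tending to this zero so that $f_i(0)=-\varepsilon H_iD_{ii}$. Put $\kappa^E_{ij}=\varepsilon H_iW^+_{ij}$ and $\kappa^I_{ij}=\varepsilon H_iW^-_{ij}/\theta_i(0)$. The limit follows from \eqref{M}.

By Rouch\'e's theorem, $N$ eigenvalues of the Jacobian, divided by $\varepsilon$, tend to those of $A$. The other $N$ tend to the numbers $-(\mu_i+\nu_i)<0$. The state is therefore stable for small $\varepsilon$.
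\end{proof}

In particular, $\varepsilon\mathcal S_T\to(-A^{-1})_{TC}/H_C$. This proves (a)$\Rightarrow$(d) in Theorem~\ref{T1}, and gives the 3~Hz counterexample whenever (d) fails. The implication (b)$\Rightarrow$(a) is trivial.

For the remaining implications, list first the areas not reachable from $C$, then the core, then the others. Every $\Gamma$-matrix is block triangular in this order. If it is invertible, so is its core block, and their inverses have the same $(T,C)$ entry. \emph{In the next two subsections we work within the core.}

\subsection{Theorem \ref{T1}: the relay condition is sufficient}

\begin{lemma}\label{relays}
Paths starting at $C$ and paths ending at $T$ use no return arc. The maximal relays partition the core, and every relay is a segment of one of them.
\end{lemma}

\begin{proof}
Let $Q$ be a relay. The final stretch inside $Q$ of a path from $C$ to $v_j$ begins at $v_1$. It can neither skip nor repeat an area, so it is $v_1,\dots,v_j$. In the same way, every path from $v_j$ to $T$ begins with $v_j,\dots,v_k$. This proves the first assertion.

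Let two relays $Q,Q'$ share an area $z$. Fix a path from $C$ to $z$ and a path from $z$ to $T$. Both relays are segments, around $z$, of the resulting walk. No area $y$ precedes $z$ in one relay and follows it in the other, since each of $y,z$ would then be strictly nearer to $C$ than the other. So the union of the segments has no repeated area.

Suppose that neither segment contains the other, and that $Q$ starts first. The first area of $Q'$ is a later area of $Q$, so it is not $C$ and receives no arc from outside the union. Likewise, the last area of $Q$ is not $T$ and sends no arc outside the union. There is no arc from $Q\setminus Q'$ to $Q'\setminus Q$, because it would enter $Q'$ after its first area. The union is thus a relay, and the second assertion follows.
\end{proof}

Assume (c). By Lemma~\ref{relays}, each area still lies on a walk from $C$ to $T$ once the return arcs are removed. All remaining walks from $C$ to an area $i$ therefore have the same sign $\sigma_i$, with $\sigma_C=1$ and $\sigma_T=-1$. Flip by $\sigma$. Every arc other than a return arc is now positive, and we must show that $(M(0)^{-1})_{TC}>0$ at a stable state.

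Consider the system $M(\lambda)x=b\,e_C$, where $\lambda\ge0$, $b$ is real and $e_C$ is the unit vector at $C$. Let $Q$ be a maximal relay, and let $\pi(Q)>0$ be the product of its forward weights. The rows $v_2,\dots,v_k$ involve only areas of $Q$. By back substitution, they determine $x$ on $Q$ from $\widehat x_Q:=x_{v_k}$.

The first column of the adjugate of the block on $Q$ solves these rows. Its last entry is $\pi(Q)$, and the first row of the block maps it to $\chi(Q)$. Hence row $v_1$ of the system reads
\[
\frac{\chi(Q)}{\pi(Q)}\,\widehat x_Q+\sum_{Q'\ne Q}M_{v_1,\,\mathrm{last}(Q')}\,\widehat x_{Q'}=
\begin{cases}b&\text{if }C\in Q,\\0&\text{otherwise.}\end{cases}
\]
This defines a matrix $\widehat M(\lambda)$ indexed by the maximal relays, with bounded nonpositive off-diagonal entries. Taking $b=0$ shows that it is invertible, by \eqref{detpos}. Its diagonal tends to $+\infty$, because $\chi(Q)\to+\infty$ while $\pi(Q)$ stays bounded.

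Since $T$ is last in its relay, Lemma~\ref{Zlemma} gives $x_T>0$ for $\lambda=0$ and $b=1$. This proves (b). The same argument with $M(\lambda)=\lambda\Id-A$ proves (d).

Finally, a relay is the only sequence of areas forming a path between its ends. One shortest-path search for each ordered pair of areas therefore lists all candidates. The signs of the remaining walks are found by a search on the pairs (area, sign). So (c) can be tested in polynomial time.

\subsection{Theorem \ref{T1}: the relay condition is necessary}

Assume (d), and flip the sign at $T$. Then
\begin{equation}\label{hyp}
(M^{-1})_{TC}\ge0\quad\text{for every nested $\Gamma$-matrix $M$ on the core.}
\end{equation}
Indeed, a counterexample could be extended by the identity outside the core and perturbed to have positive weights. The Fisher--Fuller theorem would then give a Hurwitz matrix $-DM$ contradicting (d).

By transposition, \eqref{hyp} is preserved when all arcs are reversed and $C,T$ are exchanged. We call this operation \emph{reversal}. We shall flip further signs, and then grow a relay around each negative arc.

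\subsubsection{Signs of paths}

\begin{lemma}\label{paths}
After a flip that leaves $C$ and $T$ unchanged, all arcs on paths starting at $C$, and on paths ending at $T$, are positive. In particular, if $u\to v$ is negative, every walk from $C$ to $u$ visits $v$.
\end{lemma}

\begin{proof}
Fix an area $z$ and a $\Gamma$-matrix whose block outside $z$ is nested, with inverse $R$. Put
\[
X=\sum_{u\neq z}W_{zu}R_{uC},\qquad Y=\sum_{u\neq z}R_{Tu}W_{uz},
\]
with $X=1$ if $z=C$ and $Y=1$ if $z=T$. Choose $f_z$ so that the Schur complement at $z$ equals $d>0$. The whole matrix is nested, and $(M^{-1})_{TC}$ is $XY/d$ plus a term independent of $d$. Letting $d\to0$ in \eqref{hyp} gives $XY\ge0$.

Suppose that two paths from $C$ to the same area have opposite signs. Take such a pair of least total length, and call their end $z$. At any other shared area, their initial segments have equal signs. Put $f=1$ outside $z$. Give a small weight to the arcs of the two paths except their last arcs, and weight zero to all others. All walks from $C$ to a given area along the weighted arcs have the same sign, which by the Neumann series is the sign of the corresponding entry of $R$. Giving weight one to either last arc thus produces both signs of $X$.

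These signs persist under small changes in the weights of arcs that do not enter $z$. The number $Y$ is a rational function of these weights alone. It is not identically zero, as one sees by weighting a single path from $z$ to $T$. We can therefore also arrange $Y\ne0$, contradicting $XY\ge0$.

So all paths from $C$ to $z$ have one sign $\sigma_z$. By reversal, all paths from $z$ to $T$ have one sign $\tau_z$. Give all arcs the same small weight, with $f=1$ outside $z$. Shortest walks dominate and are paths, so $X$ and $Y$ have signs $\sigma_z$ and $\tau_z$. Hence $\sigma_z=\tau_z$, and in particular $\sigma_C=\sigma_T=1$. After flipping by $\sigma$, all paths from $C$ and all paths to $T$ are positive. Comparing their initial or final segments shows that each of their arcs is positive.
\end{proof}

\subsubsection{Testing a subnetwork at its stability boundary}

An area $x\in B$ is an \emph{entry} of $B$ if some path from $C$ to $x$ meets $B$ only at $x$. An area $y\in B$ is an \emph{exit} if some path from $y$ to $T$ meets $B$ only at $y$. Every nonempty set has an entry and an exit.

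A $\Gamma$-matrix $K$ on $B$ is \emph{critical}, with \emph{pivot} $z$, if $\det K=0$ and deleting $z$ leaves a nested matrix. Raising $K_{zz}$ then makes $K$ nested.

\begin{lemma}\label{test}
If $x$ is an entry of $B$, $y$ is an exit, and $K$ is critical on $B$, then $\adj(K)_{yx}\ge0$.
\end{lemma}

\begin{proof}
Extend $K$ with $f=1$ outside $B$. Give a small weight $\varepsilon$ to the arcs of the entry and exit paths, which are positive, and weight zero to the other new arcs. The two paths may intersect. Eliminating the areas outside $B$ gives
\begin{equation}\label{elim}
(M^{-1})_{TC}=R_0+XY\,\frac{\adj(\widetilde K)_{yx}}{\det\widetilde K}.
\end{equation}
Here $X,Y>0$ and $R_0$ do not depend on $K$. The matrix $\widetilde K$ differs from $K$ by $O(\varepsilon)$, in the entry $(x,y)$ only.

The minor without the pivot is positive. So a small change of the diagonal entry at the pivot makes $\det\widetilde K$ equal to any small $d>0$. Then $M$ is nested: list the areas outside $B$ first and the pivot last. If $\adj(K)_{yx}<0$, fix $\varepsilon$ small and let $d\to0$. Expression \eqref{elim} tends to $-\infty$, contradicting \eqref{hyp}.
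\end{proof}

\subsubsection{Growing a path}

Let $Q=(v_1,\dots,v_k)$ be a path of positive arcs, and write $[j,i]=\{v_j,\dots,v_i\}$. A \emph{chain matrix} is a $\Gamma$-matrix on its areas with weight one on the arcs of $Q$, and weight zero on every other arc $v_i\to v_j$ with $i<j$. By \eqref{expand},
\begin{equation}\label{chain}
\adj_{v_iv_j}=\chi(Q\setminus[j,i])\qquad(j\le i).
\end{equation}
Call $Q$ \emph{flexible} if, for every nonempty proper interval $I$ of $Q$, some critical chain matrix has $\chi(Q\setminus I)<0$.

Suppose that $Q$ is flexible and that $v_1$ is an entry. Lemma~\ref{test} and \eqref{chain} show that $v_k$ is the only exit. Applied again, they show that $v_1$ is the only entry. Call such a path \emph{tight} if it is also the only path from $v_1$ to $v_k$. A single area is tight, and tightness is preserved by reversal.

\begin{lemma}\label{grow}
Let $Q$ be tight. Suppose that there are arcs $v_k\to v_{k+1}\to\dots\to v_m\to v_j$, where $j\le k<m$ and $v_{k+1},\dots,v_m$ are distinct areas outside $Q$. If $j\ge2$, or if the last arc is negative, then $Q'=(v_1,\dots,v_m)$ is tight.
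\end{lemma}

\begin{proof}
Put $\E=[k+1,m]$. First,
\begin{equation}\label{meets}
\text{every walk from $C$ to $v_m$ meets $Q$.}
\end{equation}
For $j\ge2$, this holds because $v_j$ is not an entry. For a negative last arc, it follows from Lemma~\ref{paths}. Thus an entry path of $Q$ avoids $\E$. So $v_1$ is an entry of $Q'$, and the arcs of $Q'$ are positive by Lemma~\ref{paths}.

\emph{Flexibility.} Let $\omega$ be the signed weight of $v_m\to v_j$. There is a critical chain matrix $K$ on $Q$, with pivot $z$, such that
\[
\omega\,\chi([1,j-1])<0\qquad\text{whenever }\omega\neq0.
\]
For a positive arc, use flexibility with $I=[j,k]$. For a negative arc, take no backward weights and the diagonal $(1,\dots,1,0)$. Raising $K_{zz}$ slightly gives a nested matrix $K^+$ with the same inequality.

Extend a chain matrix on $Q$ to $Q'$, with $v_m\to v_j$ as the only new backward arc. By \eqref{expand},
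\[
\chi(Q')=\chi(Q)\prod_{u\in\E}f_u-\omega\,\chi([1,j-1]).
\]
Let $I$ be a nonempty proper interval of $Q'$. Take $f=1$ on $\E$ unless stated otherwise.
\begin{itemize}
\item Suppose that $I\cap Q$ is nonempty and proper in $Q$. Take $\omega=0$ and a critical chain matrix on $Q$ with $\chi(Q\setminus I)<0$. The extension is critical, and $\chi(Q'\setminus I)=\chi(Q\setminus I)<0$.
\item Suppose that $I\supseteq Q$, so that $v_m\notin I$. Take $K^+$, $|\omega|=1$ and $f_{v_m}=\omega\chi([1,j-1])/\chi(Q)$. The extension is critical with pivot $v_m$, and $\chi(Q'\setminus I)=f_{v_m}<0$.
\item Suppose that $I\subseteq\E$. Take $K$, and $\omega\ne0$ so small that deleting $z$ from the extension leaves a nested matrix. Then $\chi(Q')>0=\chi(Q)$. Both minors are strictly increasing affine functions of $f_z$. Lower $f_z$ until $\chi(Q')=0$. The result is critical, and $\chi(Q'\setminus I)=\chi(Q)<0$.
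\end{itemize}
Thus $Q'$ is flexible, and $v_m$ is its only exit.

\emph{Uniqueness.} Suppose that there is another path from $v_1$ to $v_m$. Its first departure from $Q'$ is a bypass from some $v_a$ to some $v_b$, with $a<b$, whose interior $F$ is disjoint from $Q'$ and may be empty. If $b\le k$, then $Q$ is not tight. If $a<k<b$, then $v_a$ is an exit of $Q$. Hence $a\ge k$.

By \eqref{meets}, $F$ avoids the entry path of $Q'$. It also avoids the exit path, since $v_a$ is not an exit of $Q'$. So $B=Q'\cup F$ has entry $v_1$ and exit $v_m$. The arcs of the bypass are positive by Lemma~\ref{paths}. There is at most one positive arc $v_a\to v_b$, so one of the two routes from $v_a$ to $v_b$ has an interior area $y$.

Use $K^+$ on $Q$, unit weights on the rest of $Q'$ and on the bypass, and $|\omega|=1$. Put
\[
n=-\frac{\omega\,\chi([1,j-1])}{\chi(Q)}>0,\qquad f_y=-2,\qquad f_{v_m}=-\frac n2,
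\]
and $f=1$ elsewhere on $\E\cup F$. By \eqref{expand},
\[
\chi(B)=\chi(Q)\big(f_{v_m}f_y+n(1+f_y)\big)=0,\qquad
\chi(B\setminus\{y\})=\chi(Q)(f_{v_m}+n)>0 .
\]
Deleting both $y$ and $v_m$ leaves a nested matrix. The matrix is therefore critical with pivot $y$. But $\adj_{v_mv_1}=1+f_y=-1$, contradicting Lemma~\ref{test}.
\end{proof}

\subsubsection{Every negative arc is a return arc}

Fix a negative arc, and let $Q$ be a longest tight path containing its head. We claim that every arc entering $Q$ is positive and ends at $v_1$.

Otherwise there is an arc $u\to v_j$, with $u\notin Q$, that is negative or has $j\ge2$. As in \eqref{meets}, a path from $C$ to $u$ meets $Q$. Its last visit, at $v_i$ say, starts a detour from $v_i$ to $v_j$ with nonempty interior $\E$ outside $Q$. Uniqueness of $Q$ gives $i\ge j$. If $i=k$, Lemma~\ref{grow} lengthens $Q$. If $i<k$ and $j=1$, the same lemma lengthens $Q$ after reversal.

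There remains the case $2\le j\le i<k$. Since $v_j$ is not an entry and $v_i$ is not an exit, $\E$ avoids the entry and exit paths. So $B=Q\cup\E$ has entry $v_1$ and exit $v_k$. Give the detour unit weights, and let $\omega=\pm1$ be its sign. Choose a nested chain matrix on $Q$ with $\omega\chi(Q\setminus[j,i])<0$. For $\omega=1$, use flexibility and raise the pivot slightly. For $\omega=-1$, use a unit diagonal and no backward weights.

Put $f=1$ on $\E$, except at one area $z$, where $f_z=\omega\chi(Q\setminus[j,i])/\chi(Q)<0$. Then
\[
\chi(B)=\chi(Q)f_z-\omega\chi(Q\setminus[j,i])=0 .
\]
The matrix is critical with pivot $z$, and $\adj_{v_kv_1}=f_z<0$. This contradicts Lemma~\ref{test} and proves the claim.

By reversal, every arc leaving $Q$ starts at $v_k$. If $C\in Q$, it is an entry, so $C=v_1$. Likewise, $T\in Q$ implies $T=v_k$. By uniqueness, the only forward arcs are those of $Q$. Hence $Q$ is a relay.

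Our negative arc neither enters $Q$ from outside nor is a forward arc, so it is a return arc. All other arcs are therefore positive. Undoing the flips gives (c), and completes the proof of Theorem~\ref{T1}. \qed

\subsection{Finite stimuli: Theorem \ref{T2} and Corollary \ref{C2}}

\emph{(b)$\Leftrightarrow$(c).} Under (b), all walks from $C$ to a core area $i$ have one sign $\sigma_i$, and these signs define the camps. Under (c), every walk from $C$ to $T$ has sign $\sigma_C\sigma_T=-1$.

\emph{(c)$\Rightarrow$(a).} Take $\sigma_C=1$. The difference between the two runs satisfies \eqref{hidden} exactly, with each coefficient averaged along the segment joining the two states and inputs. The cube $[0,1]^{2N}$ is invariant, $xn_i$ is affine along the segment, and $h_E$ is increasing. So $rn_i\le200$ along the segment, and \eqref{margin} gives $\Delta_i>0$ there.

The difference vanishes in the areas not reachable from $C$. The core receives arcs only from itself and from those areas. In the variables $(\sigma_i\delta sn_i,\sigma_i\delta\xi_i)$, the core thus obeys a linear system with nonnegative off-diagonal coefficients, nonnegative forcing and zero initial value. Its solution stays nonnegative, so $\delta sn_T\le0$.

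\emph{(a)$\Rightarrow$(b).} Apply (a) to small stimuli at a stable 3~Hz state. The impulse response from $B_{E_C}$ to $sn_T$ is then nonpositive. Its Laplace transform $\Phi(\lambda)=(M(\lambda)^{-1})_{TC}$ therefore satisfies
\[
|\Phi(\lambda)|\le-\Phi(0)\qquad(\operatorname{Re}\lambda\ge0).
\]
By Lemma~\ref{realize}, the same holds for $\Phi_A(\zeta)=((\zeta\Id-A)^{-1})_{TC}$, for every Hurwitz $A$ as in Theorem~\ref{T1}(d). In particular, (d) holds. By Theorem~\ref{T1} and Lemma~\ref{relays}, all paths from $C$ to $T$ are negative.

Suppose that some walk from $C$ to $T$ is positive. It decomposes into a path and cycles, so the core contains a negative cycle $Z$, of length $k\ge2$. Let $A$ have unit weights and zero diagonal on $Z$, diagonal $-3$ elsewhere, and small weights on the other arcs. When the small weights vanish, the rightmost eigenvalues are the simple pair $e^{\pm\mathrm i\pi/k}$. For small weights they remain a simple nonreal rightmost pair $\zeta_0,\bar\zeta_0$.

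The residue of $\Phi_A$ at $\zeta_0$ is the product of the $T$ entry of a right eigenvector and the $C$ entry of a left eigenvector, suitably normalized. Both are analytic in the small weights. The first is nonzero when only a shortest path from $Z$ to $T$ is added to $Z$. The second is nonzero when only a shortest path from $C$ to $Z$ is added. Their product is thus nonzero for some small positive weights.

Now shift $A$ by a multiple of $\Id$ so that $\operatorname{Re}\zeta_0$ tends to $0$ from below. Then $|\Phi_A(\mathrm i\operatorname{Im}\zeta_0)|\to\infty$, while $\Phi_A(0)$ stays bounded. This contradiction proves Theorem~\ref{T2}. \qed

\begin{proof}[Proof of Corollary~\ref{C2}]
Use the variables $(\sigma_isn_i,\sigma_i\xi_i)$ on the whole network. Part (i) is the comparison argument above.

For (ii), the Jacobian $\mathcal J$ has nonnegative off-diagonal entries, so $e^{\mathcal Jt}\ge0$ for $t\ge0$. Let the noise intensities in an area be $a$ and $b$. Its block of the noise covariance $\Sigma$ is $\left(\begin{smallmatrix}a&ca\\ca&c^2a+b\end{smallmatrix}\right)$, and $\Sigma$ is block diagonal. The covariance at lag $\tau\ge0$, namely $\int_0^\infty e^{\mathcal J(t+\tau)}\Sigma e^{\mathcal J^{\top}t}\,dt$, is therefore entrywise nonnegative.

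For (iii), consider the convex open set where $0<sn_i,sg_i<1$ and $rn_i<225$. There the Jacobian is also irreducible. The monodromy matrix of a periodic orbit is thus entrywise positive, and it fixes the velocity vector. If its spectral radius were $1$, Perron--Frobenius would give all components of the velocity one strict sign at all times. This is impossible on a periodic orbit, so some multiplier exceeds $1$.

Hirsch's theorem \cite[Theorem~4.1]{Hirsch} concerns $C^1$ fields on a convex open set whose Jacobians are irreducible with nonnegative off-diagonal entries. It states that almost every point whose forward orbit has compact closure in the set approaches the set of equilibria. Our field points strictly inwards on the boundary of the cube. So the theorem applies to every trajectory that starts in the interior and keeps the rate bound.
\end{proof}

\subsection{Activation maps: Theorem \ref{T3}}

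Flip by $\sigma$. The discordant arcs become the negative ones, and the desired responses become positive. We use the following observation. If $C\notin L(u\to v)$, then every path from $C$ to an area of $L(u\to v)$ visits $v$. So $v$ is strictly nearer to $C$ than every area of that set.

\emph{(c)$\Rightarrow$(b).} Let $U$ be the union of the sets $L(e)$ over negative arcs $e$. Then $C\notin U$. A path starting outside $U$ has only positive arcs, because a path that uses $e$ starts in $L(e)$.

The set $U$ contains no positive cycle. Otherwise, take an area of that cycle nearest to $C$, lying in $L(u\to v)$ say. The area $v$ is nearer still, so it is not on the cycle. The whole cycle then lies in $L(u\to v)$, contrary to (c).

By \eqref{expand} and $f_i(\lambda)>0$, all principal minors of $M(\lambda)$ inside $U$ are positive for $\lambda\ge0$. Eliminate $U$. The Schur complement has off-diagonal entries
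\[
\widehat M_{ij}=-\sum_P\pi(P)\,\frac{\chi(U\setminus P)}{\chi(U)}\le0,
\]
where $P$ runs over paths from $j$ to $i$ with interior in $U$. It is invertible by \eqref{detpos}. As $\lambda\to\infty$, it differs by $o(1)$ from the block of $M(\lambda)$ outside $U$. Lemma~\ref{Zlemma} gives $\mathcal S_j>0$ for $j\notin U$.

For $i\in U$,
\[
\mathcal S_i=\sum_{j\notin U}\sum_P\pi(P)\,\frac{\chi(U\setminus P)}{\chi(U)}\,\mathcal S_j>0,
\]
where $P$ runs over paths from $j$ to $i$ that lie in $U$ after their first area. This proves (b), which implies (a).

\emph{(a)$\Rightarrow$(c).} We may use zero strengths, since a stable counterexample persists under small perturbations. Suppose that a path from $C$ contains a negative arc. Cut it after the first such arc, and give strength to this path alone. The network is feedforward, hence stable, and the last area responds negatively. So there is no such path, and $C\notin L(e)$ for every negative $e$.

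A cycle cannot contain two negative arcs, since each of their heads would be strictly nearer to $C$ than the other. Positive cycles therefore have only positive arcs.

Suppose that a positive cycle $Z$ lies in $L(u\to v)$, with $u\to v$ negative. Take a shortest path from $Z$ to $u$ that avoids $v$, append $u\to v$, and cut it after its first negative arc $e$. This gives a path $P_{\rm out}$ from some $y\in Z$ to the head $o$ of $e$. Let $P_{\rm in}$ be a path from $C$ meeting $Z$ only at its end $x$.

Every path from $y$ to $o$ along arcs of $P_{\rm in}\cup P_{\rm out}$ ends with $e$. Indeed, the areas of $P_{\rm out}$ before $o$ lie in $L(e)$, and those of $P_{\rm in}$ before $o$ do not. The latter are thus entered only along $P_{\rm in}$, and cannot be reached from $y$. Since $e$ is the only negative arc of the two paths, every such path from $y$ to $o$ is negative.

First give the arcs of $Z$ a common strength $\kappa$, and all other arcs strength zero. By \eqref{hidden}, the Jacobian block of $Z$ is irreducible with nonnegative off-diagonal entries. Its rightmost eigenvalue is real, simple and strictly increasing in $\kappa$. It is negative for small $\kappa$. It is positive for large $\kappa$, where $\det M(0)<0$. So it crosses zero at some $\kappa_0$, at which all other eigenvalues of the network have negative real part.

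Now give the arcs of $P_{\rm in}\cup P_{\rm out}$ a small fixed strength. For $\kappa$ in a small interval around $\kappa_0$, this eigenvalue remains real and simple and still changes sign, while the others stay in the left half-plane. Eliminating the areas outside $Z$, as in \eqref{elim}, gives
\[
\mathcal S_o=R_0+XY\,\frac{\adj(\widetilde K)_{yx}}{\det\widetilde K},
\]
with $R_0,X,Y$ independent of $\kappa$. Shortest walks dominate, so $X>0$ and $Y<0$.

The cofactor $\adj(\widetilde K)_{yx}$ does not involve the perturbed entry $(x,y)$. By \eqref{expand}, it is positive and bounded away from zero. Let $\kappa$ increase to the first zero of the eigenvalue in the interval. The state is stable until then, and $\det\widetilde K\to0^+$. Hence $\mathcal S_o\to-\infty$, contradicting (a). \qed

\section{Appendix 2: Parameter values of reference}

The values are those tabulated in \cite{Vallet} after \cite{Naskar}, with time in seconds and currents in nA.

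\begin{center}
\begin{tabular}{llllll}
\toprule
$\beta_E$ & $\gamma_E=\alpha^ET_{glu}$ & $\beta_I$ & $\gamma_I=\alpha^IT_{gaba}$ & $c=J_{nmda}$ & $w=W_+J_{nmda}$\\
\midrule
6.6 & 0.576 & 180 & 1.59 & 0.15 & 0.21\\
\bottomrule
\end{tabular}
\end{center}

With $\varphi(a)=a/(1-e^{-a})$, the rate functions are
\[
h_E(x)=\frac{\varphi\big(0.16\,(310x-125)\big)}{0.16},\qquad
h_I(x)=\frac{\varphi\big(0.087\,(615x-177)\big)}{0.087}.
\]

\emph{Bounds at every state.} We have $\varphi'>0$ and $\varphi'(a)+\varphi'(-a)=1$. Hence $0\le p_i\le178.56$, $\mu_i>-31$ and $\nu_i>180$. Since $w-cJ_i\ge-0.24$, inequality \eqref{margin} follows from $173.4-0.24\times178.56>130.5$.

\emph{Both signs of $f_i(0)$ at 3~Hz.} At this rate $\varphi(a)=0.48$, so $-1.35<a<-1.3$. The identity $\varphi'=\varphi\,(1+(1-\varphi)/a)$ gives $0.288<\varphi'(a)<0.2952$. With $1-sn_i=6.6/8.328$, we obtain
\[
40.7<p_i<41.8,\qquad -0.45<\mu_i=8.328-0.21\,p_i<-0.21 .
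\]
As $xg_i\to-\infty$, $q_i\to0$ and $f_i(0)\to\mu_i/p_i<0$. At $xg_i=177/615$, we have $rg_i=1/0.087$, $h_I'=307.5$ and $q_i/\nu_i>0.69$. There,
\[
f_i(0)>-0.012+0.15\times0.25\times0.69>0
\]
for every $J_i\ge0.25$.

\end{document}
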